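# Arithmetic resonances of pinched Rényi entropies and zero-error thermodynamic rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the rate at which thermal operations turn copies of a coherent state into copies of an incoherent one can depend on rational relations between the energy levels. At constant error it is known that it cannot. We show that at zero error it can. For full-rank states this rate is governed by the pinched Rényi relative entropies of Lipka-Bartosik *et al.*, whose evaluation at negative orders was left open. We evaluate them in closed form for all spectra with rationally independent gaps, and show that the formula is accurate to $O(\ell^{-2})$ when the shortest integer relation has length $\ell$. Under an explicit open regularity condition, we determine exactly which relations change the value. Under the same condition, a single relation $k$ with large positive partial sums causes a jump asymptotic to $\pi^2/6$ divided by an explicit quadratic form in $k$. In particular, there are a qutrit input and a qubit target whose zero-error rate behaves like Thomae's function on an interval of gap ratios. It is continuous at every irrational ratio and jumps up by $\Theta(q^{-2})$ at every rational ratio $a/q$.

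## I. Introduction

### A. Pinching

Dephasing $\rho^{\otimes n}$ in the eigenspaces of $\sigma^{\otimes n}$ is a standard way to reduce a quantum problem to a classical one [2, 3]. There are only polynomially many eigenspaces, so it normally does not matter which products of eigenvalues of $\sigma$ happen to coincide.

In their study of quantum dichotomies, Lipka-Bartosik, Chubb, Renes, Tomamichel and Korzekwa [1] needed the regularised Rényi relative entropy $\overleftarrow D_\alpha(\rho\|\sigma)$ of the pinched pair at all real orders. For $\alpha>0$ it is the sandwiched relative entropy. For $\alpha<0$ they proved that it exists, but found no formula.

The case $0<\alpha<1$ and the limit $\alpha\to0^+$ are well understood. The rescaled limit was evaluated by Audenaert and Datta [4] and equals Keyl's rate function [5]. Hayashi and Fang [6] and Hayashi and Cheng [7] gave these quantities operational meanings. All of them are continuous in $\sigma$.

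### B. Commensurate spectra in thermodynamics

When $\sigma$ is a Gibbs state, coincidences between eigenvalues of $\sigma^{\otimes n}$ are integer relations between energies. Such relations are known to matter when the *target* carries coherence. The set of thermal operations is discontinuous at degenerate Bohr spectra [8], and asymptotic rates between coherent states are subject to a condition on their symmetry groups [9, 10].

For an incoherent target, the rate at constant error is a ratio of free energies [1, 11], which varies continuously with the energies. At exponentially small errors thermal operations become weaker than Gibbs-preserving maps, as Ref. [12] shows for work extraction. At zero error, Ref. [1] gives upper and lower bounds that do not match in general. To our knowledge, it has not been asked whether the rate to an incoherent target can detect the arithmetic of the spectrum.

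### C. Summary of results

We answer this question for full-rank states. Theorem 1 gives a closed form for $\overleftarrow D_\alpha$, $\alpha<0$, when the spectrum has no integer relations, and bounds the deviation from it for every spectrum. Theorem 2, our main result, locates the deviations under a regularity condition and finds their sharp size for a single long relation. Theorem 3 shows that a lower bound of Ref. [1] is the exact zero-error rate of thermal operations. Theorem 4 shows that, for suitable two-level targets, this rate inherits the jumps.

Several ingredients come from earlier work. The link between highest-weight vectors and principal minors is used as in Ref. [5], and the convex envelope in Theorem 1 is an instance of Fujishige's construction for submodular functions [17]. Bounding a mixture of tensor powers by the tensor power of a matrix mean is the method of Refs. [13, 14]. Our means come from complex interpolation [15], which Roy [16] has recently used to classify quantum Rényi divergences.

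Section II fixes the framework and Section III states the results. Section IV explains the mechanism and works out a qutrit example. The proofs are in Section V, and Section VI lists open problems.

## II. Framework

All states are finite-dimensional and of full rank, and logarithms are natural. We write $Y_S$ for the principal submatrix of $Y$ on $S\subseteq[d]=\{1,\dots,d\}$, and $H(\nu)$ for the Shannon entropy. Vectors are identified with diagonal matrices, and $t^k:=\prod_j t_j^{k_j}$.

### A. Pinched relative entropies

Let $\mathcal P_{\sigma^{\otimes n}}$ be the pinching onto the eigenspaces of $\sigma^{\otimes n}$. For commuting states, let $D_\alpha(\rho\|\sigma)=\frac1{\alpha-1}\log\operatorname{Tr}\rho^\alpha\sigma^{1-\alpha}$. The left-pinched relative entropy [1] and its unnormalised version are

$$
\overleftarrow D_\alpha(\rho\|\sigma):=\lim_{n\to\infty}\frac1n D_\alpha\big(\mathcal P_{\sigma^{\otimes n}}(\rho^{\otimes n})\,\big\|\,\sigma^{\otimes n}\big),\qquad \psi_\alpha:=(\alpha-1)\overleftarrow D_\alpha(\rho\|\sigma).
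$$

The right-pinched entropy of Ref. [1] is $\overrightarrow D_{1-\alpha}(\sigma\|\rho)=-\psi_\alpha/\alpha$, so our results also describe it at orders above one. We set

$$
X:=\sigma^{\frac{1-\alpha}{2\alpha}}\,\rho\,\sigma^{\frac{1-\alpha}{2\alpha}}.
$$

For $\alpha>0$ it is known that $\psi_\alpha=\log\operatorname{Tr}X^\alpha$ [1, 3].

### B. Resonances

We fix a basis in which $\sigma=\operatorname{diag}(\sigma_1,\dots,\sigma_d)$. Whenever $\sigma$ varies, it stays diagonal in this basis. The *resonance lattice* is

$$
\Lambda(\sigma):=\Big\{k\in\mathbb Z^d:\ \sum_jk_j=0,\ \ \sum_jk_j\log\sigma_j=0\Big\}.
$$

For a Gibbs state, its elements are the changes of occupation numbers that conserve particle number and energy. We call the non-zero elements *resonances*. The Euclidean length of the shortest one is $\ell(\sigma)$, with $\ell=\infty$ if there is none. Almost every $\sigma$ has no resonances.

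### C. Thermal operations

The bath has a finite positive temperature, and we take the set of thermal operations to be topologically closed. We use the following standard facts [1, 18]. Thermal operations preserve Gibbs states and commute with time translations. They include energy pinching and the discarding of subsystems. Between incoherent states, they achieve every transition that a Gibbs-preserving stochastic matrix achieves.

Let the input and target be $\rho_1$ and $\rho_2$, with Gibbs states $\gamma_1$ and $\gamma_2$. We denote by $R_n^*(\epsilon)$ the largest $m/n$ for which a thermal operation maps $\rho_1^{\otimes n}$ to within trace distance $\epsilon$ of $\rho_2^{\otimes m}$.

## III. Results

### A. Closed form

Let $\alpha<0$. Define

$$
F(j):=\min_{|S|=j}\log\det X_S,\qquad F(0):=0,
$$

and let $\breve F$ be the greatest convex minorant of $F$ on $\{0,\dots,d\}$. Put

$$
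s_j:=\breve F(j)-\breve F(j-1),\qquad \chi_\alpha:=\log\sum_{j=1}^de^{\alpha s_j}. \tag{1}
$$

If the minors were minimised over all orthonormal bases, the $e^{s_j}$ would be the eigenvalues of $X$. Here only the eigenbasis of $\sigma$ is allowed. For a qubit, $e^{s_1}=\min\{X_{11},X_{22},\sqrt{\det X}\}$ and $e^{s_1+s_2}=\det X$.

**Theorem 1 (Negative orders).** *For all full-rank $\rho,\sigma$ and $\alpha<0$,*

$$
\chi_\alpha\le\psi_\alpha\le\chi_\alpha+\frac{8\pi^2d^2\,|\alpha|}{\lambda_{\min}(\rho)\,\ell(\sigma)^2}. \tag{2}
$$

*In particular, $\overleftarrow D_\alpha(\rho\|\sigma)=\chi_\alpha/(\alpha-1)$ if $\sigma$ has no resonances. As a function of $\sigma$, $\psi_\alpha$ is upper semicontinuous, and it is continuous exactly where $\psi_\alpha=\chi_\alpha$.*

*Proof.* See Sections V A and V B.

### B. Arithmetic resonance

Write $X=AA^\dagger$, with $A$ lower triangular with positive diagonal, and set

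$$
\Delta_j:=A_{jj}^2,\qquad \mu_j:=\frac{\Delta_j^\alpha}{\sum_i\Delta_i^\alpha}.
$$

We call $(\rho,\sigma,\alpha)$, with $\alpha<0$, *regular* if

$$
\mu_1>\mu_2>\dots>\mu_d\qquad\text{and}\qquad A_{j+1,j}\ne0\quad\text{for all }j<d. \tag{3}
$$

This is an open condition. The levels may be labelled in any order to meet it, not necessarily the order of their energies. For a regular triple, Eq. (1) reduces to $\chi_\alpha=\log\sum_j\Delta_j^\alpha$ (Lemma 6).

For a resonance $k$, let $m_j:=k_1+\dots+k_j$ for $j<d$. We call $k$ *active* if all $m_j\ge0$, and then define its *height* as $N:=\sum_jm_j$. Finally, for $h\in\mathbb C^d$ let

$$
G(h):=\sum_{i>j}(\mu_j-\mu_i)\,\big|(A^{-1}hA)_{ij}\big|^2,\qquad \kappa(k):=\min\Big\{G(h):\sum_jk_jh_j=1\Big\}. \tag{4}
$$

Thus $1/\kappa$ is the quadratic form dual to $G$.

**Theorem 2 (Location and size of the jumps).** *Let $(\rho,\sigma,\alpha)$ range over a compact set $\mathcal K$ of regular triples.*

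1. *If $\sigma$ has no active resonance, then $\psi_\alpha=\chi_\alpha$.*
2. *If $\sigma$ has an active resonance of height $N$, then $\psi_\alpha\ge\chi_\alpha+c/N^2$, where $c>0$ depends only on $\mathcal K$.*
3. *If $\Lambda(\sigma)=\mathbb Zk$ with $k$ active, then*

$$
\psi_\alpha-\chi_\alpha=\Big(\frac{\pi^2}{6}+o(1)\Big)\,|\alpha|\,\kappa(k) \tag{5}
$$

*as $\min_jm_j\to\infty$, uniformly on $\mathcal K$.*

*Proof.* See Section V D.

Note that $\sum_jk_j\log\sigma_j=\sum_jm_j\log(\sigma_j/\sigma_{j+1})$. Hence there is no active resonance if $\sigma_1,\dots,\sigma_d$ is strictly monotone. We call the labelling *non-monotone* if the numbers $\log(\sigma_j/\sigma_{j+1})$ take both signs. In that case they are orthogonal to a strictly positive vector. Rational approximation of that vector shows that spectra covered by part 3, with $\min_j m_j$ arbitrarily large, are dense near $\sigma$.

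### C. Zero-error thermodynamics

Assume that $[\rho_2,\gamma_2]=0$ and $\rho_2\ne\gamma_2$, and let $\Theta_\alpha:=\log\operatorname{Tr}\rho_2^\alpha\gamma_2^{1-\alpha}$. Evaluate $\psi_\alpha$ and $\chi_\alpha$ on $(\rho_1,\gamma_1)$, with $\chi_\alpha:=\psi_\alpha$ for $\alpha>0$. Define

$$
Z:=\inf_{\alpha\ne0,1}\frac{\psi_\alpha}{\Theta_\alpha}=\inf_{\alpha\ne0,1}\frac{\overleftarrow D_\alpha(\rho_1\|\gamma_1)}{D_\alpha(\rho_2\|\gamma_2)},\qquad Z_0:=\inf_{\alpha\ne0,1}\frac{\chi_\alpha}{\Theta_\alpha}.
$$

The quantity $Z_0$ involves no regularisation. The achievability of $Z$ is due to Ref. [1, Appendix D].

**Theorem 3 (Zero-error rate).** *For full-rank states and a target as above, $R_n^*(\epsilon_n)\to Z$ whenever $0\le\epsilon_n\le e^{-\lambda n}$ for some $\lambda>Z\log(1/\lambda_{\min}(\rho_2))$. Moreover,*

$$
0\le Z-Z_0\le\frac{8\pi^2d^2}{\lambda_{\min}(\rho_1)\,D(\gamma_2\|\rho_2)\,\ell(\gamma_1)^2}, \tag{6}
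$$

*where $d$ is the input dimension. In particular, the rate is $Z_0$ if $\gamma_1$ has no resonances.*

**Theorem 4 (Jumps of the rate).** *Let $(\rho_1,\bar\gamma,\bar\alpha)$ be regular, with a non-monotone labelling. There are an incoherent two-level target and a neighbourhood $\mathcal N$ of $\bar\gamma$ such that the following hold for $\gamma_1\in\mathcal N$.*

1. *$Z_0$ is continuous in $\gamma_1$. It is attained at a unique order $\alpha_*<0$, which is continuous in $\gamma_1$, and $(\rho_1,\gamma_1,\alpha_*)$ is regular.*
2. *If $\gamma_1$ has an active resonance, then $Z>Z_0$ and $Z$ is discontinuous at $\gamma_1$. Otherwise $Z=Z_0$ and $Z$ is continuous at $\gamma_1$.*
3. *If $\Lambda(\gamma_1)=\mathbb Zk$ with $k$ active, then, uniformly as $\min_jm_j\to\infty$,*

$$
Z-Z_0=\Big(\frac{\pi^2}{6}+o(1)\Big)\frac{\kappa(k)}{D_{1-\alpha_*}(\gamma_2\|\rho_2)},
$$

*with $\kappa$ evaluated at $\alpha_*$.*

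*Proofs.* See Section V E.

## IV. Discussion and applications

### A. Origin of the effect

The following picture is only a guide to the proofs. Positive orders probe the large eigenvalues of the pinched state, which the pinching inequality controls. Negative orders probe its smallest eigenvalues. A resonance allows superpositions of different occupation numbers within one energy shell, and destructive interference between them can lower the smallest eigenvalue exponentially.

Pinching is also an average over the phases generated by time evolution. Without resonances all phases occur, and the optimal bound uses a loop along which the relative phases of consecutive levels all wind in the same direction. An active resonance forbids such a loop. The best repair adds a small sawtooth to the phases. Its $j$th Fourier mode has amplitude proportional to $1/j$ and a quadratic cost, which gives $\sum_j j^{-2}=\pi^2/6$.

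The resonances discussed in Ref. [1] come from matching the input to the target. The present one comes from the input spectrum.

### B. A Thomae function for a qutrit

Take energies $(E,0,1)$ with $0<E<1$, so that the middle level is labelled first. At inverse temperature $\log2$, let

$$
\sigma\propto\operatorname{diag}(2^{-E},1,2^{-1}),\qquad \rho=\frac1{15}\begin{pmatrix}1&1&1\\1&5&5\\1&5&9\end{pmatrix}=CC^\dagger,\qquad C=\frac1{\sqrt{15}}\begin{pmatrix}1&0&0\\1&2&0\\1&2&2\end{pmatrix}.
$$

**Corollary 5.** *For irrational $E$,*

$$
\psi_{-1}=\chi_{-1}=\log\frac{15\,(4^{-E}+5/16)}{(2^{-E}+3/2)^2}.
$$

*For $E=a/q$ in lowest terms, $\psi_{-1}$ is strictly larger than this expression. With $y:=4^{2-E}$, the excess is*

$$
\frac{\pi^2+o(1)}{24\,q^2\,(y+5)}\left[\frac1{y-4}+\frac{E^2}{y+11}\right]^{-1}
$$

*as $q\to\infty$, uniformly for $E$ in compact subsets of $(0,1)$.*

*Furthermore, for every $\bar E\in(0,1)$ there are an incoherent qubit target and an interval around $\bar E$ on which the zero-error rate is continuous at each irrational $E$ and jumps up by $\Theta(q^{-2})$ at each $a/q$.*

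*Proof.* At $\alpha=-1$ we have $A=\sigma^{-1}C$ and $\mu=(y,4,1)/(y+5)$. Since $y>4$, the triple is regular, and the labelling is non-monotone. Equation (4) gives

$$
G(h)=\frac{(y-4)|h_2-h_1|^2+(y+11)|h_3-h_2|^2}{4(y+5)}.
$$

For irrational $E$ there are no resonances. For $E=a/q$ the lattice is generated by $k=(q,a-q,-a)$, which has $m=(q,a)$. Therefore

$$
\frac1{\kappa(k)}=4(y+5)\left[\frac{q^2}{y-4}+\frac{a^2}{y+11}\right].
$$

The claims follow from Theorems 1–4. ∎

## V. Derivations

In Sections V A–V D we write $p:=-\alpha>0$. For a lattice $\Lambda$ of zero-sum integer vectors, let $\mathbb T_\Lambda$ be the group of diagonal unitaries $t$ with $t^k=1$ for all $k\in\Lambda$. For $Y>0$ define

$$
\mathcal P_\Lambda(\cdot):=\int_{\mathbb T_\Lambda}t^{\otimes n}(\cdot)\,t^{\dagger\otimes n}\,dt,\qquad \Psi_\Lambda(Y):=\lim_{n\to\infty}\frac1n\log\operatorname{Tr}\big[\mathcal P_\Lambda(Y^{\otimes n})^{-p}\big].
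$$

The *type* of a basis string is its vector of occupation numbers. The map $\mathcal P_\Lambda$ keeps a matrix element exactly when the two types differ by an element of $\Lambda$. Hence $\mathcal P_{\Lambda(\sigma)}=\mathcal P_{\sigma^{\otimes n}}$ and

$$
\psi_\alpha=\Psi_{\Lambda(\sigma)}(X).
$$

The function $Y\mapsto\operatorname{Tr}Y^{-p}$ is order-reversing, convex and unitarily invariant, so pinching cannot increase it. The limit $\Psi_\Lambda$ therefore exists by superadditivity. Likewise $\Psi_\Lambda\ge\Psi_0$, where the subscript $0$ denotes the trivial lattice.

We use Schur–Weyl duality in the following form (see, e.g., Ref. [5]). For a Young diagram $\lambda$ with $n$ boxes, the unit vector

$$
|\Omega_\lambda\rangle=\bigotimes_{j=1}^d\big(|1\rangle\wedge\dots\wedge|j\rangle\big)^{\otimes(\lambda_j-\lambda_{j+1})},\qquad\lambda_{d+1}:=0,
$$

generates an irreducible representation $V_\lambda$ of $GL_d$ of dimension $n^{O(1)}$. This representation occurs in $(\mathbb C^d)^{\otimes n}$ with multiplicity $e^{nH(\lambda/n)+O(\log n)}$. An upper triangular $B$ acts on $|\Omega_\lambda\rangle$ as the scalar $\prod_jB_{jj}^{\lambda_j}$. The images of $|\Omega_\lambda\rangle$ under lower unitriangular matrices span $V_\lambda$.

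### A. Non-resonant spectra

For a probability vector $\nu$, let $S_j(\nu)$ be the positions of its $j$ largest entries. With $\nu^\downarrow_{d+1}:=0$, set

$$
\mathcal L(\nu):=\sum_{j=1}^d(\nu^\downarrow_j-\nu^\downarrow_{j+1})\log\det X_{S_j(\nu)}.
$$

This function is continuous. It equals $\sum_j\nu_j\log\Delta_j$ when $\nu$ is non-increasing.

**Lemma 6.** *For $\alpha<0$,*

$$
\Psi_0(X)=\max_\nu\{H(\nu)-p\,\mathcal L(\nu)\}=\chi_\alpha. \tag{7}
$$

*For a regular triple the maximum is attained at $\mu$ and equals $\log\sum_j\Delta_j^{-p}$.*

*Proof.* Let $\Pi_\lambda$ project onto the strings of type $\lambda$. Off-diagonal entries of $A$ strictly increase the sum of the labels in a string. Hence $\Pi_\lambda A^{\otimes n}\Pi_\lambda=\sqrt{\Delta^\lambda}\,\Pi_\lambda$, and

$$
\Pi_\lambda X^{\otimes n}\Pi_\lambda\ge\Pi_\lambda A^{\otimes n}\Pi_\lambda A^{\dagger\otimes n}\Pi_\lambda=\Delta^\lambda\,\Pi_\lambda. \tag{8}
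$$

This holds for every labelling of the levels.

Choose a labelling in which $\lambda$ is non-increasing, so that $\Delta^\lambda=e^{n\mathcal L(\lambda/n)}$. As $A^\dagger$ is upper triangular, $|\Omega_\lambda\rangle$ and its counterparts in all copies of $V_\lambda$ saturate Eq. (8). The least eigenvalue of the block is therefore $\Delta^\lambda$, with multiplicity at least $e^{nH(\lambda/n)-O(\log n)}$. The block has dimension at most $e^{nH(\lambda/n)}$. Summing over the polynomially many types proves the first equality in Eq. (7).

Next, $\log\det X_S\ge\breve F(|S|)$ gives $\mathcal L(\nu)\ge\sum_j\nu_j^\downarrow s_j$. By the Gibbs variational principle, the maximum is at most $\chi_\alpha$.

For the converse, call $j<d$ a corner if $s_j<s_{j+1}$. At each corner there is a set $S_j$ of size $j$ with $\log\det X_{S_j}=\breve F(j)$. We claim that these sets are nested. Suppose that $i<j$ are corners and $l:=|S_i\setminus S_j|\ge1$. Koteljanskii's inequality [22], $\det X_{S\cap T}\det X_{S\cup T}\le\det X_S\det X_T$, gives

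$$
\breve F(i-l)+\breve F(j+l)\le\breve F(i)+\breve F(j).
$$

By convexity this implies $s_{j+1}\le s_i$, a contradiction.

We can thus order the levels so that every $S_j$ is an initial segment. In this order take $\nu_j\propto e^{-ps_j}$. Only the corners and $j=d$ contribute to $\mathcal L(\nu)$, so $\mathcal L(\nu)=\sum_j\nu_js_j$ and the value $\chi_\alpha$ is attained.

Finally, Eq. (8) in a fixed labelling gives $\Psi_0(X)\le\log\sum_j\Delta_j^{-p}$. If $\mu$ is decreasing, then $\nu=\mu$ attains this bound. ∎

### B. Upper bounds from loops of phases

Below, $\oint$ is the average over the unit circle. By Parseval's identity, every matrix function $\Phi$ in the Hardy space $H^2$ satisfies

$$
\oint\Phi^\dagger\Phi\ge\Phi(0)^\dagger\Phi(0),\qquad\oint\Phi\Phi^\dagger\ge\Phi(0)\Phi(0)^\dagger. \tag{9}
$$

We also use the Wiener–Masani theorem [19]. It states that a measurable positive definite matrix function on the circle, bounded and with bounded inverse, equals $BB^\dagger$ almost everywhere, with $B$ and $B^{-1}$ bounded and analytic in the disc.

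**Lemma 7.** *Let $t$ be a measurable map from the circle to $\mathbb T_\Lambda$, and let $\Phi\in H^2$ have $\Phi(0)$ invertible. Put*

$$
W:=\oint\Phi^\dagger(tXt^\dagger)^{-1}\Phi,\qquad Y:=\Phi(0)W^{-1}\Phi(0)^\dagger.
$$

*Then $\mathcal P_\Lambda(X^{\otimes n})\ge\mathcal P_\Lambda(Y^{\otimes n})$ for all $n$. If $Y$ is diagonal, then $\Psi_\Lambda(X)\le\log\operatorname{Tr}Y^{-p}$.*

*Proof.* Write $tXt^\dagger=BB^\dagger$. Equation (9) for $B^{-1}\Phi$ gives $Y\le B(0)B(0)^\dagger$. Equation (9) for $B^{\otimes n}$ then gives $\oint(tXt^\dagger)^{\otimes n}\ge Y^{\otimes n}$. Apply $\mathcal P_\Lambda$ to both sides. ∎

*Proof of Theorem 1.* Let $\Lambda=\Lambda(\sigma)$. The lower bound is $\Psi_\Lambda\ge\Psi_0$ together with Lemma 6, and there is equality if $\Lambda=0$.

Otherwise we use Banaszczyk's transference theorem [20]: the dual of a lattice of rank at most $d$ and minimal length $\ell$ has covering radius at most $d/(2\ell)$. Fix a diagonal unitary $u$. It follows that every point of $\mathbb R^d$ lies within $\delta:=\pi d/\ell$ of the closed set

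$$
\Sigma:=\{\theta\in\mathbb R^d:ue^{i\theta}\in\mathbb T_\Lambda\}.
$$

For each unit vector $e$, a point $\theta\in\Sigma$ nearest to $\delta e$ has $|\theta|\le2\delta$ and $e\cdot\theta\ge0$. By the separation theorem, $0$ is a convex combination of points of $\Sigma$ of norm at most $2\delta$. Arrange these points as a step function $\theta$ on the circle with $\oint\theta=0$.

The first-order term in the Taylor expansion in $\theta$ averages to zero, so

$$
\oint e^{i\theta}\rho^{-1}e^{-i\theta}\le\rho^{-1}+2(2\delta)^2\|\rho^{-1}\|\le e^\varepsilon\rho^{-1},\qquad\varepsilon:=\frac{8\delta^2}{\lambda_{\min}(\rho)}.
$$

Diagonal matrices commute, so the outer inequality also holds with $X$ in place of $\rho$. Lemma 7 with $t=ue^{i\theta}$ and $\Phi=1$ gives

$$
\mathcal P_\Lambda(X^{\otimes n})\ge e^{-n\varepsilon}\,\mathcal P_\Lambda\big((uXu^\dagger)^{\otimes n}\big).
$$

Averaging over $u$ turns the right side into $e^{-n\varepsilon}\mathcal P_0(X^{\otimes n})$. This proves Eq. (2).

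For semicontinuity, fix any $\varepsilon>0$, and let primes refer to a state $\sigma'$. By Kronecker's theorem, the matrices $e^{i\vartheta}\sigma^{i\tau}$ with real $\vartheta,\tau$ are dense in $\mathbb T_\Lambda$. Take a fine finite net of them, and replace $\sigma$ by $\sigma'$ in each. This shows that, for $\sigma'$ close to $\sigma$, every $t\in\mathbb T_\Lambda$ admits $t'\in\mathbb T_{\Lambda'}$ with $tXt^\dagger\le e^\varepsilon t'X't'^\dagger$. Hence

$$
\mathcal P_{\Lambda'}\mathcal P_\Lambda(X^{\otimes n})\le e^{n\varepsilon}\,\mathcal P_{\Lambda'}(X'^{\otimes n}),
$$

and so $\Psi_{\Lambda'}(X')\le\Psi_\Lambda(X)+p\varepsilon$. The last claim follows because $\chi_\alpha$ is a continuous lower bound that equals $\psi_\alpha$ on a dense set. ∎

### C. Lower bounds from polynomials

Here and in Section V D the triple lies in $\mathcal K$, and constants may depend on $\mathcal K$.

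Let $\mathcal U$ be the group of complex lower unitriangular matrices, and let $L:=A\Delta^{-1/2}\in\mathcal U$. For $x\in\mathcal U$ set $y:=A^{-1}x\Delta^{1/2}\in\mathcal U$ and

$$
\phi(x):=\sum_{j<d}(\mu_j-\mu_{j+1})\log\det(y^\dagger y)_{[j]}.
$$

By the Cauchy–Binet formula, $\det(y^\dagger y)_{[j]}$ is the sum of the squared moduli of the $j\times j$ minors in the first $j$ columns of $y$. These minors include $1$ and all $y_{ij}$ with $i>j$. Near $y=1$ the sum is $1+\sum_{l\le j<i}|y_{il}|^2+O(\|y-1\|^3)$. Writing $x=L+\xi$, we obtain

$$
\phi(x)\ge c\log(1+\|\xi\|^2)\quad\text{for all }x\in\mathcal U, \tag{10}
$$

and, for small $\xi$,

$$
\phi(x)=\Gamma(\xi)+O(\|\xi\|^3),\qquad\Gamma(\xi):=\sum_{i>j}(\mu_j-\mu_i)\big|(A^{-1}\xi\Delta^{1/2})_{ij}\big|^2. \tag{11}
$$

**Lemma 8.** *Let $f$ be a polynomial in the entries $x_{ij}$, $i>j$, that equals $1$ at the identity matrix and satisfies $f(txt^{-1})=f(x)$ for all $t\in\mathbb T_\Lambda$. Suppose that, for some real $n_0>0$ and $\eta$,*

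$$
\deg f\le n_0\min_{j<d}(\mu_j-\mu_{j+1}),\qquad|f(x)|^2\le e^{n_0\phi(x)-\eta}\quad\text{for all }x\in\mathcal U.
$$

*Then $\Psi_\Lambda(X)\ge\chi_\alpha+p\eta/n_0$.*

*Proof.* For $l\in\mathbb N$, define $\lambda$ by $\lambda_j-\lambda_{j+1}=\lceil ln_0(\mu_j-\mu_{j+1})\rceil$, with $\mu_{d+1}=0$. Let $n=\sum_j\lambda_j$. Then $\lambda=ln_0\mu+O(1)$.

The components of $x^{\otimes j}(|1\rangle\wedge\dots\wedge|j\rangle)$ in the wedge basis include $1$ and all $x_{ij}$ with $i>j$. By the degree bound, every monomial of $f^l$ is therefore a component of $x^{\otimes n}|\Omega_\lambda\rangle$. So there is $v\in V_\lambda$ with

$$
f(x)^l=\langle v|x^{\otimes n}|\Omega_\lambda\rangle\quad\text{for all }x\in\mathcal U.
$$

Taking $x=1$ shows that $\|v\|\ge1$. For $t\in\mathbb T_\Lambda$, invariance of $f$ gives $\langle v|(tx)^{\otimes n}|\Omega_\lambda\rangle=t^\lambda f(x)^l$. Hence $v$ is a joint eigenvector of $\mathbb T_\Lambda$. By Schur's lemma,

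$$
\langle v|\mathcal P_\Lambda(X^{\otimes n})|v\rangle=\langle v|X^{\otimes n}|v\rangle=\dim V_\lambda\int_{U(d)}\big|\langle v|(AU)^{\otimes n}|\Omega_\lambda\rangle\big|^2\,dU.
$$

For almost every $U$, the matrix $AU$ is some $x\in\mathcal U$ times an upper triangular matrix. Then the unit vector $U^{\otimes n}|\Omega_\lambda\rangle$ is proportional to $(A^{-1}x)^{\otimes n}|\Omega_\lambda\rangle$. The latter has squared norm

$$
\prod_j\big[\det(x^\dagger X^{-1}x)_{[j]}\big]^{\lambda_j-\lambda_{j+1}}\ge\Delta^{-\lambda}e^{ln_0\phi(x)}.
$$

The integrand is $|f(x)|^{2l}$ divided by this squared norm, so it is at most $\Delta^\lambda e^{-l\eta}$.

The operator $\mathcal P_\Lambda(X^{\otimes n})$ is an average of tensor powers, so it acts identically on all copies of $V_\lambda$. It therefore has an eigenvalue at most $n^{O(1)}\Delta^\lambda e^{-l\eta}$, with multiplicity at least $e^{nH(\mu)-o(n)}$. Letting $l\to\infty$ gives

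$$
\Psi_\Lambda(X)\ge H(\mu)-p\,\mathcal L(\mu)+p\eta/n_0,
$$

and Lemma 6 completes the proof. ∎

The sharp constant comes from the following extremal problem in one variable.

**Lemma 9.** *For $M>0$ and $J\in\mathbb N$, there is a polynomial $g$ of degree at most $J$ with $g(0)=1$ and*

$$
|g(e^s)|^2\le e^{M|s|^2-\eta_{M,J}}\quad\text{for all }s\in\mathbb C,\qquad\eta_{M,J}:=-\sum_{j=1}^J\log(1-e^{-j/M}).
$$

*Moreover, $\lim_{M\to\infty}\lim_{J\to\infty}\eta_{M,J}/M=\pi^2/6$.*

*Proof.* Consider the Bargmann space of entire functions, with $\|u\|^2=\frac M\pi\int|u(s)|^2e^{-M|s|^2}d^2s$. Its reproducing kernel gives $|u(s)|^2\le\|u\|^2e^{M|s|^2}$. The functions $e^{js}$ have Gram matrix $(Q^{ij})$, where $Q=e^{1/M}$.

The squared distance from $1$ to the span of $e^s,\dots,e^{Js}$ is a ratio of Gram determinants. Both are of Vandermonde type, and

$$
\frac{\det(Q^{ij})_{0\le i,j\le J}}{\det(Q^{ij})_{1\le i,j\le J}}=\prod_{j=1}^J\frac{Q^j-1}{Q^j}=e^{-\eta_{M,J}}.
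$$

Take $g(e^s)$ to be $1$ minus its projection onto that span. The final claim is the convergence of Riemann sums for the monotone integrand in $-\int_0^\infty\log(1-e^{-u})\,du=\pi^2/6$. ∎

### D. Proof of Theorem 2

We use the identity $k\cdot h=-\sum_jm_j(h_{j+1}-h_j)$, where $k\cdot h:=\sum_jk_jh_j$. The form $G$ is unchanged when a constant is added to $h$, and

$$
(A^{-1}hA)_{j+1,j}=(h_{j+1}-h_j)\,A_{j+1,j}/A_{j+1,j+1}.
$$

By Eq. (3), $G(h)\asymp\|h\|^2$ when $h_1=0$. Consequently $\kappa(k)\asymp N^{-2}$ for active $k$.

#### 1. No active resonance

The partial-sum vectors $m$ of the elements of $\Lambda$ span a rational subspace that meets the non-negative orthant only at $0$. By Gordan's theorem of the alternative, some strictly positive integer vector is orthogonal to this subspace. Equivalently, there are integers $n_1<\dots<n_d$ with $\sum_jk_jn_j=0$ for all $k\in\Lambda$.

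In Lemma 7 take $t(\zeta)=\operatorname{diag}(\zeta^{n_j})$ and $\Phi=tAt^{-1}$. The function $\Phi$ is a polynomial in $\zeta$ with $\Phi(0)=\Delta^{1/2}$, and $W=1$. Thus $Y=\Delta$ and $\psi_\alpha\le\chi_\alpha$. This proves part 1.

#### 2. An active resonance forces a jump

Put $z_j:=x_{j+1,j}/L_{j+1,j}$ and $f:=1-\prod_jz_j^{m_j}$. Conjugating $x$ by $t$ multiplies the product by $t^{-k}$, so $f$ is invariant under $\mathbb T_\Lambda$. It has degree $N$ and equals $1$ at the identity.

With $\varepsilon:=\max_j|z_j-1|$, we have $|f|\le(1+\varepsilon)^N-1$. If $N\varepsilon\le1/4$, then $|f|^2\le e^{-1}$. Otherwise,

$$
1+\log|f|^2\le1+2N\log(1+\varepsilon)\le48N^2\log(1+\varepsilon^2).
$$

The last step uses $\log(1+\varepsilon^2)\ge\varepsilon^2/2$ for $\varepsilon\le1$, and $\log(1+\varepsilon^2)\ge\log(1+\varepsilon)\ge\log2$ for $\varepsilon\ge1$.

By Eq. (10), $\phi\ge c'\log(1+\varepsilon^2)$. So Lemma 8 applies with $\eta=1$ and $n_0$ a constant multiple of $N^2$. This proves part 2.

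#### 3. Sharp upper bound

Let $\Lambda=\mathbb Zk$ with $N\ge d$ large. Let $h$ be the minimiser in Eq. (4) with $h_1=0$, so that $\|h\|=O(1/N)$. Put

$$
K:=A^{-1}hA,\qquad\tau(\zeta):=\operatorname{diag}(\zeta,\zeta^2,\dots,\zeta^d),\qquad b(\zeta):=\log(1+\zeta^N),
$$

and choose

$$
t:=\tau\,e^{b\bar h-\bar bh},\qquad\Phi:=e^{b\bar h}\,(\tau A\tau^{-1})\,\exp\!\big(-b\,\tau K^\dagger\tau^{-1}\big).
$$

Almost everywhere on the circle, $t$ is unitary and $t^k=\zeta^{-N}e^{b-\bar b}=1$. Hence $t\in\mathbb T_\Lambda$.

The entries of $\tau K^\dagger\tau^{-1}$ have poles at $0$ of order less than $d$, while $b$ vanishes there to order $N\ge d$. So $\Phi$ is analytic in the disc, with $\Phi(0)=\Delta^{1/2}$. Near the circle $\|\Phi\|=O(e^{O(\|h\|)|b|})=O(|1+\zeta^N|^{-1/4})$, so $\Phi\in H^2$.

On the circle, $A^{-1}t^{-1}\Phi=e^{\bar bK}e^{-bK^\dagger}\tau^{-1}$. Therefore

$$
W=\oint\tau\,e^{-\bar bK}e^{bK^\dagger}e^{\bar bK}e^{-bK^\dagger}\,\tau^{-1}.
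$$

The $(i,j)$ entry of the integrand is $\zeta^{i-j}$ times a function of $\zeta^N$. Since $|i-j|<N$, the matrix $W$ is diagonal. The product of the four exponentials is

$$
1+|b|^2[K^\dagger,K]+O\big(|b|^3\|K\|^3e^{4|b|\|K\|}\big).
$$

Now $\oint|b|^2=\sum_{j\ge1}j^{-2}=\pi^2/6$, and $\oint|b|^3e^{|b|/2}$ is finite and independent of $N$. Thus

$$
W_{jj}=1+\frac{\pi^2}6[K^\dagger,K]_{jj}+O(N^{-3}).
$$

As $K$ is lower triangular, $\sum_j\mu_j[K^\dagger,K]_{jj}=G(h)=\kappa(k)$. Lemma 7 with $Y=\Delta W^{-1}$ gives

$$
\psi_\alpha\le\chi_\alpha+\log\sum_j\mu_jW_{jj}^p=\chi_\alpha+\frac{\pi^2}6\,p\,\kappa(k)+O(N^{-3}). \tag{12}
$$

#### 4. Sharp lower bound

Write $\kappa=\kappa(k)$ and $r:=\min_jm_j$. We construct a polynomial $w$ whose logarithm varies as slowly as possible near $L$, and compose it with the polynomial of Lemma 9.

Since $A^{-1}[h,L]\Delta^{1/2}=A^{-1}hA-h$, we have $\Gamma([h,L])=G(h)$. The linear functional $[h,L]\mapsto-k\cdot h$ is therefore well defined, and its squared norm with respect to $\Gamma$ is $1/\kappa$. Extend it by orthogonal projection to a functional $\mathcal S$ on all strictly lower triangular matrices. Then

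$$
|\mathcal S(\xi)|^2\le\Gamma(\xi)/\kappa. \tag{13}
$$

Besides the $z_j$, consider the functions

$$
u_{ij}:=\frac{x_{ij}}{z_jz_{j+1}\cdots z_{i-1}}-L_{ij},\qquad i\ge j+2.
$$

They vanish at $L$ and are invariant under conjugation by diagonal matrices. The differentials $dz_j$ and $du_{ij}$ at $L$ form a basis of the linear functionals. On $[h,L]$ they take the values $h_{j+1}-h_j$ and $0$, respectively. Hence

$$
\mathcal S=\sum_jm_j\,dz_j+\sum_{i\ge j+2}c_{ij}\,du_{ij},\qquad c_{ij}=O(N).
$$

Define

$$
P:=\Big(\prod_jz_j\Big)\Big(1+\frac1r\sum_{i\ge j+2}c_{ij}u_{ij}\Big),\qquad w:=P^{\,r}\prod_jz_j^{m_j-r}.
$$

The denominators cancel, so $P$ is a polynomial of degree at most $d-1$ without constant term. Thus $w$ is a polynomial of degree at most $N$ that vanishes at the identity, and $w(txt^{-1})=t^{-k}w(x)$.

Let $\delta:=\|\xi\|$, where $x=L+\xi$. We have $P(L)=1$, and the coefficients of $P$ are $O(N/r)$. By Bernoulli's inequality,

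$$
|P|\le1+O(N/r)\big[(1+\delta)^d-1\big]\le(1+\delta)^{O(N/r)}.
$$

Similarly $|z_j|\le(1+\delta)^{O(1)}$. Hence $|w|\le(1+\delta)^{O(N)}$ on all of $\mathcal U$.

Now fix $M$ and $J$, and allow constants to depend on them. With $g$ from Lemma 9, set

$$
f:=g(w),\qquad n_0:=M/\kappa\asymp N^2.
$$

Since $\deg f\le JN$, the degree condition of Lemma 8 holds for large $N$. We check the pointwise condition in two regions.

*Away from $L$.* We have

$$
\log|f|^2\le O(1)+O(N)\log(1+\delta),\qquad n_0\phi\ge cN^2\log(1+\delta^2).
$$

For $\delta\le1$ these bounds are $O(1+N\delta)$ and at least $c(N\delta)^2/2$, respectively. For $\delta\ge1$ the second exceeds the first by a factor of order $N$. So there is a constant $c_0$ such that, for large $N$, $|f|^2\le e^{n_0\phi-\eta_{M,J}}$ whenever $\delta\ge c_0/N$.

*Near $L$.* For $\delta\le c_0/N$, both $\sum c_{ij}u_{ij}$ and $\mathcal S(\xi)$ are $O(1)$. For large $r$ we may write $w=e^s$, where

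$$
s=\sum_jm_j\log z_j+r\log\Big(1+\frac1r\sum c_{ij}u_{ij}\Big)=\mathcal S(\xi)+O(1/r).
$$

Equations (13) and (11) give

$$
M|s|^2\le n_0\Gamma(\xi)+O(1/r)=n_0\phi(x)+O(1/r).
$$

By Lemma 9, $|f|^2\le e^{n_0\phi-\eta_{M,J}+O(1/r)}$.

Lemma 8 now yields

$$
\psi_\alpha-\chi_\alpha\ge p\,\kappa\,\frac{\eta_{M,J}-O(1/r)}{M}.
$$

Let $r\to\infty$, then $J\to\infty$, and then $M\to\infty$. Together with Eq. (12), this proves Eq. (5). ∎

### E. Transformation rates

*Proof of Theorem 3.* Let $P_n:=\mathcal P_{\gamma_1^{\otimes n}}(\rho_1^{\otimes n})$.

*Optimality.* Suppose that $R_n^*(\epsilon_n)\ge R>Z$ for infinitely many $n$. By lowering $R$ we may assume that $R\log(1/\lambda_{\min}(\rho_2))<\lambda$. Discard all but $m=\lceil Rn\rceil$ output copies. For large $n$ we have $\epsilon_n\le\lambda_{\min}(\rho_2)^m/2$, so the resulting thermal operation $\mathcal E$ satisfies

$$
\tfrac12\rho_2^{\otimes m}\le\mathcal E(\rho_1^{\otimes n})\le2\rho_2^{\otimes m}.
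$$

Averaging over time translations gives the same bounds for $\mathcal E(P_n)$. Now measure in a joint eigenbasis of $\rho_2^{\otimes m}$ and $\gamma_2^{\otimes m}$. For each $\alpha\ne0,1$, classical data processing gives

$$
|D_\alpha(P_n\|\gamma_1^{\otimes n})|\ge m\,|D_\alpha(\rho_2\|\gamma_2)|-O(1).
$$

This implies $Z\ge R$, a contradiction.

*Achievability.* For completeness, we derive the bound of Ref. [1] from the following theorem of Ref. [21]. Suppose that one full-support classical pair has strictly larger Rényi divergences $D_s$ than another, for all $s\in[1/2,\infty]$ and both orders of the arguments. Then every sufficiently large tensor power of the first pair maps stochastically to the same power of the second.

Fix a dyadic $0<R<Z$. The functions $\frac1nD_s(P_n\|\gamma_1^{\otimes n})$ and $\frac1nD_s(\gamma_1^{\otimes n}\|P_n)$ are continuous and non-decreasing in $s\in[1/2,\infty]$. By data processing, they are also non-decreasing along $n=2^i$. Their limits are at least $Z$ times the corresponding target divergences. This holds by definition for $s\ne1,\infty$, and by monotonicity at those two orders.

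By compactness, there is one $n=2^i$, with $Rn$ an integer, for which both functions exceed $R$ times the target divergences for all $s$. Pinching blocks of this length and applying the quoted theorem achieves the rate $R$ without error.

Finally, Eq. (6) follows from Eq. (2), because $\Theta_\alpha/|\alpha|=D_{1-\alpha}(\gamma_2\|\rho_2)\ge D(\gamma_2\|\rho_2)$ for $\alpha<0$. ∎

*Proof of Theorem 4.* We write $\rho,\sigma$ for $\rho_1,\gamma_1$. We will construct a target for which only orders near $\bar\alpha$ matter.

*A uniform bound.* Let $\omega(\alpha):=\max\{\alpha-1,-\alpha\}$. We claim that

$$
\chi_\alpha/\omega(\alpha)\ge c>0\quad\text{for all }\alpha\ne0,1\text{ and all }\sigma\text{ near }\bar\gamma. \tag{14}
$$

For $\alpha>0$, the left side is a limit of normalised Rényi divergences of order at least $1/2$. It is therefore at least $\overleftarrow D_{1/2}=-2\log\|\sqrt\rho\sqrt\sigma\|_1$, which is positive because $\rho$ is not diagonal.

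For $\alpha<0$, note that $\Delta_j^\alpha=r_j^\alpha\sigma_j^{1-\alpha}$ in any labelling, where the $r_j$ are the squared diagonal entries of the Cholesky factor of $\rho$. Since $\rho$ is not diagonal, $\sum_jr_j<1$. Take $\nu=\sigma$ in Eq. (7), in a labelling that sorts $\sigma$. This gives $\chi_\alpha\ge|\alpha|\sum_j\sigma_j\log(\sigma_j/r_j)\ge-|\alpha|\log\sum_jr_j$, which proves Eq. (14).

*A tangent line.* Return to the regular labelling, with $\sigma=\bar\gamma$. By Eq. (7), $\chi_\alpha$ is convex on $\alpha<0$. Near $\bar\alpha$ it equals $\log\sum_jr_j^\alpha\sigma_j^{1-\alpha}$. The labelling is non-monotone, so $\mu\ne\sigma$ and $r_j/\sigma_j$ is not constant. Hence the second derivative at $\bar\alpha$ is positive. The tangent there is

$$
T(\alpha)=-v-\alpha w,\qquad v:=D(\mu\|\bar\gamma)>0,
$$

with $w>0$ because $T(\bar\alpha)>0$.

Choose a compact interval $I$ around $\bar\alpha$ on which $T>0$, the triple is regular and $\partial_\alpha^2\chi_\alpha>0$. For negative $\alpha$ outside the interior of $I$, convexity gives $\chi_\alpha-T(\alpha)\ge c|\alpha-\bar\alpha|$. So $T_+/\chi_\alpha$, where $T_+:=\max\{T,0\}$, is bounded there by a constant less than $1$. It vanishes for $\alpha>0$ and equals $1$ at $\bar\alpha$.

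By Eq. (7), changing $\sigma$ changes $\chi_\alpha$ by at most $(1+|\alpha|)\|\log\sigma-\log\bar\gamma\|$ for $\alpha<0$. Also, $T_+$ vanishes unless $\alpha<-v/w$. By Eq. (14), $T_+/\chi_\alpha$ is therefore continuous in $\sigma$, uniformly in $\alpha$. Choose a compact neighbourhood $\mathcal N$ of $\bar\gamma$ on which the gap just found, regularity on $I$ and strict convexity on $I$ all persist.

*The target.* For a large real number $b$, take

$$
\gamma_2=(1-e^{-bv},\ e^{-bv}),\qquad\rho_2=(1-e^{-b(v+w)},\ e^{-b(v+w)}).
$$

Then

$$
\Theta_\alpha=\log\big[(1-e^{-b(v+w)})^\alpha(1-e^{-bv})^{1-\alpha}+e^{bT(\alpha)}\big].
$$

We claim that $\Theta_\alpha/(b\,\omega(\alpha))\to T_+(\alpha)/\omega(\alpha)$ uniformly as $b\to\infty$. For $\alpha\ge1/2$ this holds because $D_\infty(\rho_2\|\gamma_2)\to0$. On the compact interval $[-\infty,1/2]$, the functions $D_{1-\alpha}(\gamma_2\|\rho_2)/b$ are monotone and converge pointwise to the stated continuous limit, so they converge uniformly.

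By Eq. (14), $\Theta_\alpha/(b\chi_\alpha)\to T_+/\chi_\alpha$ uniformly in $\alpha$ and in $\sigma\in\mathcal N$. Moreover, $\partial_\alpha^2\Theta_\alpha=O(b^2e^{-bT(\alpha)})\to0$ uniformly on $I$, and $bZ_0$ stays bounded. We can therefore fix $b$ so that, on $\mathcal N$:

- outside the interior of $I$, the ratio $\chi_\alpha/\Theta_\alpha$ exceeds $Z_0$ by a fixed margin;
- on $I$, the non-negative function $\chi_\alpha-Z_0\Theta_\alpha$ has second derivative bounded below by a positive constant.

*Conclusion.* These two facts show that the minimiser $\alpha_*\in I$ is unique. Compactness then gives part 1.

If there is no active resonance, Theorem 2 gives $\psi_\alpha=\chi_\alpha$ on $I$, so $Z=Z_0$. If there is one, then $\psi_\alpha\ge\chi_\alpha+c/N^2$ on $I$, and the margin outside $I$ gives $Z>Z_0$. By Theorem 1, $Z$ is an infimum of upper semicontinuous functions of $\sigma$. It is at least the continuous function $Z_0$, with equality on a dense set. So it is continuous exactly where $Z=Z_0$, which proves part 2.

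For part 3, Eq. (5) at $\alpha_*$ gives the upper bound, and in particular $Z-Z_0=O(N^{-2})$. For large $N$, the infimum $Z$ is thus attained at some $\alpha'\in I$, since $\psi_\alpha$ is convex and hence continuous in $\alpha$. From $\chi_{\alpha'}-Z_0\Theta_{\alpha'}\le(Z-Z_0)\Theta_{\alpha'}$ and the bound on the second derivative, we get $\alpha'-\alpha_*=O(1/N)$. Finally,

$$
Z-Z_0\ge(\psi_{\alpha'}-\chi_{\alpha'})/\Theta_{\alpha'}.
$$

The forms $G$ at $\alpha'$ and $\alpha_*$ agree up to a factor $1+o(1)$, so Eq. (5) at $\alpha'$ gives the matching lower bound. ∎

## VI. Conclusions and outlook

For full-rank states and non-resonant spectra, we have evaluated the pinched Rényi relative entropies of negative order. This gives a single-copy formula for the zero-error rate of thermal operations with incoherent targets. For regular triples, the value departs from the closed form exactly at the active resonances. A first-order thermodynamic rate can therefore be discontinuous on a locally dense set of Hamiltonians, even though the target has no coherence.

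Several questions remain. Regular triples form an open set but not a dense one, and elsewhere we have only the bound (2) on the size of a jump. We also do not know the sharp constant for several independent resonances. A natural next step would be to find the multivariable analogue of Lemma 9.

Finally, the discontinuities rely on exact energy conservation and on the limit of infinitely many copies. Our trial vectors for a resonance of height $N$ use on the order of $N^2$ copies or more. It would be interesting to know whether this many copies are needed to see a fixed fraction of the jump, and how a finite interaction time broadens each jump into a peak.
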